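# Long-run robust utility maximization under compact portfolio constraints: when preferences disappear

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study robust utility maximization from terminal wealth, with a discounted entropic penalty, when wealth must stay nonnegative and the amounts invested must stay in a compact convex set. The market is Brownian, and may be incomplete and non-Markovian. Its coefficients satisfy moment bounds, and the best attainable expected return is persistently positive and has a time average $\bar g$. Relative risk aversion has a finite limit at infinity, and a growth condition is added under ambiguity. We prove that the weak long-horizon limits of asymptotically optimal strategies are exactly the solutions of a linear problem: minimize the total expected return given up in order to stay solvent. The expectation is taken under the probability with density proportional to $\bar g^{-R}$, where the number $R$ summarizes risk and ambiguity aversion. When $\bar g$ is deterministic, preferences disappear. Under an additional curvature or short-memory condition, one strategy, independent of the horizon and of the investor, is then asymptotically optimal up to an arbitrarily small amount of cash. Under short memory we also compute the certainty equivalent up to $o(1)$.

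**Key words:** utility maximization, model uncertainty, portfolio constraints, turnpike theorem, incomplete markets, certainty equivalent.

**MSC Classification (2020):** 91G10, 93E20, 60H30.

## 1. Introduction

In the investment problem of Merton [17], the optimal portfolio depends on a utility function, which is hard to measure. The robust formulation
$$\sup_H\ \inf_Q\ \big\{E_Q[U(X_T^H)]+\text{penalty}(Q)\big\}$$
of Anderson, Hansen and Sargent [1] and Bordigoni, Matoussi and Schweizer [2] adds a penalty weight and a discount rate. Convex portfolio constraints in a known model were treated by Cvitanić and Karatzas [4], Cuoco [3] and Larsen and Žitković [14]. Matoussi, Mezghani and Mnif [16] combined the discounted entropic penalty with a convex constraint on the amounts invested, and described the optimum by a forward-backward system. That description is implicit. Even for one asset with constant coefficients and a rectangular constraint, it leads to an HJB equation which is left unsolved.

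An old hope is that a long horizon removes the dependence on preferences, with the strategy of Kelly [13] as the candidate. Merton and Samuelson [18] showed that this fails in unconstrained markets. What remains true is the turnpike property of Mossin [19], Huberman and Ross [12] and Dybvig, Rogers and Back [6]: an investor ends up behaving like the power investor with the same risk aversion at infinity. Guasoni, Kardaras, Robertson and Xing [9] proved such a theorem in general incomplete markets, under probabilities that depend on the horizon. They identified the limit in one-factor models, and Robertson and Xing [21] did so for matrix-valued factors. Guasoni, Muhle-Karbe and Xing [10] showed that the power investor's portfolio causes a vanishing *relative* loss of certainty equivalent. In all these results the limit depends on risk aversion. The closest earlier work with constraints is that of Grossman and Vila [8]. For a power investor in the Black–Scholes model, they found that a leverage constraint changes the policy even where it does not bind.

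In this paper we determine the long-run behavior of the terminal wealth problem of [16] for an arbitrary compact constraint set $K$. The market needs moment bounds, a persistently positive best return $g_t=\max_{h\in K}h'b_t$, and a time average $\bar g$ of $g$, which may be random. The investor needs a constant discount rate, a finite limiting relative risk aversion and, under ambiguity, a growth condition. These are Assumptions (H1)–(H3) below. We prove three results.

- The weak limits of asymptotically optimal strategies are exactly the solvent strategies that minimize the total expected *shortfall* of return below its maximum, computed under $d\hat P\propto\bar g^{-R}dP$ (Theorem 4.1). No Markov property, mixing rate or regularity of $K$ is used. Risk and ambiguity aversion thus survive only as pessimism about $\bar g$, and vanish if $\bar g$ is deterministic.
- Under a curvature condition (H4), a minimizer can be followed over the whole horizon. The cash needed to compensate the investor tends to zero, although terminal wealth is of order $T$ (Theorem 5.1).
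- Under a short-memory condition (H5), for every $K$ and $\varepsilon>0$, one strategy has limiting loss at most $\varepsilon$ for all these investors. It can be taken with zero limiting loss when, in the long run, the best position is almost surely unique. We also obtain the certainty equivalent up to $o(1)$ (Theorem 5.2).

Examples show that the change of probability matters, and that the last two results fail under (H1)–(H3) alone. We do not prove that the minimizer is unique.

Minimizing a total shortfall goes back to Ramsey [20] and corresponds to bias optimality in Markov decision processes (Veinott [22]). Breaking ties by the asymptotic variance is due to Mandl [15]. The new point is that these criteria govern nonlinear utilities of terminal wealth. The proof compares the problem with a version without solvency constraint, whose pricing measure has a density bounded above and below uniformly in $T$. It also shows that a shortfall minimizer, although defined by a risk-neutral criterion, very rarely comes close to ruin.

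Section 2 presents the model. Section 3 studies the shortfall problem and Section 4 proves the turnpike theorem. Section 5 contains the welfare results and the examples. Three technical proofs are deferred to the Appendix.

## 2. Problem formulation

Let $W$ be a $d$-dimensional Brownian motion on $(\Omega,\mathcal F,P)$, with augmented filtration $(\mathcal F_t)_{t\ge0}$ and $\mathcal F=\mathcal F_\infty$. We write $\|\cdot\|_p$ for the norm of $L^p(P)$, $1\le p<\infty$, and a prime for transposition. The constant $C$ may change from line to line. A function of a parameter $s\to\infty$ is *negligible* if it is $O(s^{-N})$ for every $N$, and an event is negligible if its probability is.

The bond is constant. There are $n$ risky assets with returns $b_tdt+\sigma_tdW_t$, where $b=\sigma\theta$ and $\sigma,\theta$ are progressively measurable. We fix a compact convex set $K\subset\mathbb R^n$ containing $0$ and put $|K|=\max_{h\in K}|h|$. Let $\mathcal H$ be the set of $K$-valued progressively measurable processes, representing amounts invested. Gains and wealth are
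$$G^H_t=\int_0^tH_s'(b_sds+\sigma_sdW_s),\qquad X^{x,H}=x+G^H .$$
For $x>0$ the admissible set is $\mathcal A(x)=\{H\in\mathcal H: X^{x,H}\ge0\}$. Weak convergence of strategies refers to $L^2(e^{-t}dt\otimes dP)$. We put
$$g_t=\max_{h\in K}h'b_t,\qquad \Gamma_t=\int_0^tg_sds,\qquad \rho_t=|\sigma_t|^2+|\theta_t|^2,$$
so that $0\le g\le|K|\rho$. The assumptions on the market are the following.

**(H1)** For every $p$, $\sup_t\big(\|\sigma_t\|_p+\|\int_t^{t+1}\rho_u du\|_p\big)<\infty$. For some $\kappa>0$,
$$\sup_t P\Big(\int_t^{t+s}g_u du<\kappa s\ \text{ or }\int_t^{t+s}\rho_u du>s/\kappa\Big)\quad\text{is negligible as }s\to\infty .$$

**(H2)** $\Gamma_T/T$ converges in probability to a random variable $\bar g$.

Then $\kappa\le\bar g\le|K|/\kappa$. Assumption (H1) holds if $\sigma$ and $\theta$ are bounded and $g$ is bounded away from zero. It also holds in the usual factor models, where neither is true (Example 5.1).

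An investor is a triple $(U,\beta,\delta)$ with $\beta\in(0,\infty]$ and a constant $\delta\ge0$. Let $\mathrm{Ent}_t(Q)$ be the relative entropy of $Q$ with respect to $P$ on $\mathcal F_t$. A terminal wealth $\xi\ge0$ is evaluated by
$$J_T(\xi)=\inf_{Q:\ \mathrm{Ent}_T(Q)<\infty}\Big\{E_Q[U(\xi)]+\beta\,\mathrm{Ent}_T(Q)+\beta\int_0^T\delta e^{\delta(T-t)}\mathrm{Ent}_t(Q)\,dt\Big\}.\tag{2.1}$$
Here $U(0)=U(0+)$, and an expectation with infinite negative part equals $-\infty$. This is $e^{\delta T}$ times the criterion of [2, 16] without consumption. For $\beta=\infty$ we set $J_T(\xi)=E[U(\xi)]$. In every case $J_T$ is monotone and $J_T(\xi)\le E[U(\xi)]$.

**Definition 2.1.** The value function is $V_T(x)=\sup_{H\in\mathcal A(x)}J_T(X_T^{x,H})$. The *loss* of $H\in\mathcal A(x)$ is
$$\ell_T(H)=\inf\{\eta\ge0:\ J_T(X^{x,H}_T+\eta)\ge V_T(x)\}.$$

The loss is an amount of cash, and an optimal strategy has loss zero. The assumption on the investor is the following.

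**(H3)** $U\in C^2(0,\infty)$, $U'>0$, $U''\le0$, and $-yU''(y)/U'(y)\to R_0<\infty$ as $y\to\infty$. One of the following holds:

- (a) $\beta=\infty$;
- (b) $\beta<\infty$ and $yU'(y)\to\lambda<\infty$;
- (c) $\beta<\infty$, $\delta>0$, $U'(\infty)=0$, and $\sigma,\theta$ are bounded.

Case (b) contains $\log y$ and the negative powers, and case (c) contains the positive powers. Positive powers with an undiscounted penalty are not covered. Nothing is assumed near zero wealth.

We put $R=R_0+\lambda/\beta$ in case (b) with $\delta=0$, and $R=R_0$ otherwise. We then define
$$\frac{d\hat P}{dP}=\frac{\bar g^{-R}}{E[\bar g^{-R}]}.\tag{2.2}$$

**Remark 2.1.** If $\beta<\infty$ and $\delta=0$, the variational formula for entropy gives $J_T(\xi)=-\beta\log E[e^{-U(\xi)/\beta}]$. Replace $(U,\beta)$ by $(-e^{-U/\beta},\infty)$. This changes neither $\ell_T$ nor the certainty equivalent $U^{-1}(J_T)$, and the new limiting relative risk aversion is $R_0+\lambda/\beta$. In all proofs we therefore assume that $\beta=\infty$ or $\delta>0$, so that $R=R_0$.

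## 3. Minimal Shortfall Strategies

This section uses only (H1). A probability $Q$ on $\mathcal F$ is *$k$-comparable* if $1/k\le dQ/dP\le k$. Moment bounds and negligible events are then the same under $P$ and $Q$. The measure $\hat P$ is of this type.

Write the density process of $Q$ as $\mathcal E(\int q'dW)$. Put $W^Q=W-\int q\,dt$, $\theta^Q=\theta+q$ and $b^Q=\sigma\theta^Q$, and define $g^Q,\Gamma^Q,\rho^Q$ accordingly. The *shortfall* of $H\in\mathcal H$ is the nondecreasing process $A^Q_t(H)=\int_0^t(g^Q_s-H_s'b^Q_s)ds$. Its rate is at most $2|K|\rho^Q$, and
$$G^H_t=\Gamma^Q_t-A^Q_t(H)+\int_0^tH_s'\sigma_sdW^Q_s.\tag{3.1}$$
A strategy with zero shortfall is called *$Q$-maximal*. Such strategies exist by measurable selection, but they need not be admissible. We consider the problem
$$\Phi^Q(x)=\inf_{H\in\mathcal A(x)}E_Q\big[A^Q_\infty(H)\big],\tag{3.2}$$
and call its solutions *$Q$-minimizers*. We omit the superscript when $Q=P$, and use a hat when $Q=\hat P$.

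The first lemma collects the estimates on the market. It is proved in the Appendix.

**Lemma 3.1.** *Assume (H1). Let $Q$ be $k$-comparable, let $\bar h$ be $Q$-maximal, and put $c=\kappa/3$. The following statements hold for every $p$, with constants that do not depend on $Q$ or $\bar h$ once $k$ is fixed.*

*(i) $\|\int_0^\infty|q_s|^2ds\|_p\le C$ and $\|\int_0^t\rho^Q_sds\|_p\le C(1+t)$. For every $H\in\mathcal H$,*
$$\|\Gamma^Q_t-\Gamma_t\|_p+\Big\|\int_0^tH'\sigma\,dW^Q\Big\|_p\le C\sqrt t .$$

*(ii) For $T\ge1$ there is a random variable $\nu_T\ge1$, with $\|\nu_T\|_p\le CT^{1/8}$, such that for all $t\le T$ and $s\ge0$,*
$$\int_t^{t+s}g^Q_udu\ge cs-\nu_T,\qquad\int_t^{t+s}\rho^Q_udu\le\frac sc+\nu_T,$$
$$\Big|\int_t^{t+s}\bar h'\sigma\,dW^Q\Big|+\Big|\int_t^{t+s}(\theta^Q)'dW^Q\Big|\le\frac{cs}4+\nu_T .$$

Put $\varepsilon_0=c^2/(2|K|^2)$. The *safe strategy* associated with $(Q,\bar h)$ is the feedback $H_t=\min(1,\varepsilon_0X_t)\bar h_t$. Its wealth solves a Lipschitz equation driven by $G^{\bar h}$ and stays positive.

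**Lemma 3.2.** *In the setting of Lemma 3.1, start the safe strategy at a stopping time $\tau$ with $\mathcal F_\tau$-measurable wealth $y>0$. On $\{\tau\le T\}$ it equals $\bar h$ after a random time $\tau+s_0$, where*
$$\int_\tau^{\tau+s_0}\rho^Q_udu\le C\big(\nu_T+\log^+(1/y)\big)\mathbf 1_{\{y<C\nu_T\}}.\tag{3.3}$$
*Its total shortfall after $\tau$ satisfies a bound of the same form.*

**Proof.** Let $f(z)=\varepsilon_0^{-1}\log(\varepsilon_0z)$ for $z\le1/\varepsilon_0$, and $f(z)=z-1/\varepsilon_0$ otherwise. The derivative $f'$ is locally Lipschitz, so Itô's formula applies and gives
$$df(X)=dG^{\bar h}-\tfrac{\varepsilon_0}{2}\mathbf 1_{\{f(X)<0\}}|\sigma'\bar h|^2dt .$$
By Lemma 3.1(ii), $f(X_{\tau+s})\ge f(y)+cs/2-C\nu_T$. The strategy equals $\bar h$ when $f(X)\ge0$, so we can take $s_0=\frac2c(C\nu_T-f(y))^+$. The bound on $\int\rho^Q$ in Lemma 3.1(ii) gives (3.3). $\Box$

**Proposition 3.1.** *Assume (H1) and let $Q$ be comparable. The function $\Phi^Q$ is finite and convex on $(0,\infty)$ and tends to zero at infinity. A $Q$-minimizer exists for every $x>0$, and*
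$$\min_{H\in\mathcal A(x)}E_Q[A^Q_t(H)]\ \uparrow\ \Phi^Q(x)\quad\text{as }t\to\infty.\tag{3.4}$$

**Proof.** Finiteness and the limit at infinity follow from Lemma 3.2 with $\tau=0$ and $T=1$. Convexity follows by mixing strategies.

By dominated convergence, $H\mapsto G^H_t$ and $H\mapsto A^Q_t(H)$ are norm continuous from $\mathcal H$ to $L^1(P)$. Hence $\mathcal H$ and $\mathcal A(x)$ are closed, bounded and convex, and so weakly compact. The affine maps $H\mapsto E_Q[A_t^Q(H)]$ are weakly continuous on them.

Let $m\le\Phi^Q(x)$ be the limit of the minima in (3.4). The sets $\{H\in\mathcal A(x):E_Q[A^Q_t(H)]\le m\}$ are nonempty, weakly compact and decreasing in $t$. Any point of their intersection has expected total shortfall at most $m$. $\Box$

Problem (3.2) controls only the mean of the shortfall, whereas a risk-averse investor also cares about its tail. The next theorem shows that optimality controls the tail as well. Its proof is in the Appendix.

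**Theorem 3.1.** *Assume (H1). Let $Q$ be comparable and let $H^*\in\mathcal A(x)$ be a $Q$-minimizer. For every $p$,*
$$\|A^Q_T(H^*)\|_p+\big\|\log^+(1/X^{x,H^*}_T)\big\|_p=O(T^{1/4}).$$

**Definition 3.1.** A family $(H^T)_{T\ge1}$ in $\mathcal H$ is *regular* if, for every $p$, $\|G^{H^T}_t-\Gamma_t\|_p\le C_p\sqrt t$ for all $1\le t\le T$. A single strategy is regular if the constant family is.

By (3.1), Lemma 3.1(i) and Theorem 3.1, every minimizer is regular. So is every family of strategies that are maximal for $k$-comparable measures, with $k$ fixed.

**Lemma 3.3.** *Assume (H1). Let $H^*\in\mathcal A(x)$ be a minimizer for some comparable measure, and let $(Q,\bar h)$ be as in Lemma 3.1. For $t\ge1$, let $H\in\mathcal A(x)$ follow $H^*$ on $[0,t]$ and the safe strategy of $(Q,\bar h)$ afterwards. Then*
$$E_Q\big[A^Q_\infty(H)-A^Q_t(H)\big]\le\varepsilon(t),$$
$$\|A^Q_\infty(H)\|_p+\Big\|\int_0^\infty|\sigma'(H-\bar h)|^2du\Big\|_p+\sup_u\|G^H_u-G^{\bar h}_u\|_p\le C_{p,t},$$
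*where $\varepsilon(t)\to0$ as $t\to\infty$. For fixed $k$, neither $\varepsilon(t)$ nor $C_{p,t}$ depends on $(Q,\bar h)$.*

**Proof.** Apply Lemma 3.2 with $\tau=T=t$ and $y=X_t^{x,H^*}$. By regularity and (H1), $y\ge\kappa t/2\ge C\nu_t$ outside an event that is negligible in $t$. Theorem 3.1 and the Cauchy–Schwarz inequality give the first bound. The first two variables in the second bound are at most $C\int_0^{t+s_0}\rho^Q_udu$, whose moments are bounded. The third is then controlled by (3.1) and the Burkholder–Davis–Gundy inequality. $\Box$

## 4. Duality and Turnpike Theorem

We now assume (H1)–(H3). Let $I=[\kappa/2,\,2|K|/\kappa]$. Integrating the relative risk aversion gives
$$\frac{U'(Ty)}{U'(T)}\longrightarrow y^{-R}\quad\text{in }C^1(I),\tag{4.1}$$
and, for each $\eta>0$,
$$U'(y)\le C\,U'(T)(1+T/y)^C,\qquad y\ge\eta,\ T\ge1.\tag{4.2}$$
In particular, negligible quantities are $o(U'(T))$.

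Let $U_T$ be the concave $C^1$ function on $\mathbb R$ that equals $U$ on $TI$ and is affine on each side of this interval. Then $U_T\ge U$ on $[0,\infty)$. The ratio $U_T'/U'(T)$ lies between two positive constants and has Lipschitz constant at most $C/T$.

The next lemma, proved in the Appendix, is the only place where the discounted penalty has to be estimated.

**Lemma 4.1.** *Assume (H1)–(H3). Let $(H^T)$ be a regular family in $\mathcal A(x)$, let $\eta>0$, and put $\xi_T=X_T^{x,H^T}+\eta$. Then $J_T(\xi_T)=E[U_T(\xi_T)]+o(U'(T))$.*

We introduce an auxiliary problem without solvency constraint:
$$\bar V_T=\max_{H\in\mathcal H}E[U_T(G^H_T)].$$
The functional is concave and norm continuous on a weakly compact convex set, so it has a maximizer $\bar H^T$. Write $\bar G_T$ for its gain at time $T$, and put
$$B_T=E[U_T'(\bar G_T)],\qquad\frac{dP^T}{dP}=\frac{U_T'(\bar G_T)}{B_T}.$$

**Proposition 4.1.** *Assume (H1)–(H3). The measures $P^T$ are $k$-comparable with $k$ independent of $T$, and $\bar H^T$ can be chosen $P^T$-maximal. Moreover $B_T/U'(T)\to E[\bar g^{-R}]$, and for every $t$,*
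$$\sup_{H\in\mathcal H}\big|E_{P^T}[A^{P^T}_t(H)]-\hat E[\hat A_t(H)]\big|\longrightarrow0.\tag{4.3}$$

**Proof.** Comparability follows from the bounds on $U_T'$. Differentiating along segments at $\bar H^T$ gives $E_{P^T}[G^H_T-\bar G_T]\le0$ for all $H\in\mathcal H$. Taking $H$ to be $P^T$-maximal, (3.1) shows that $\bar H^T$ has no $P^T$-shortfall on $[0,T]$. We extend it by a maximal strategy after $T$.

The family $(\bar H^T)$ is therefore regular, and $\bar G_T/T\to\bar g$ in probability. By (4.1) and bounded convergence, $U_T'(\bar G_T)/U'(T)\to\bar g^{-R}$ in $L^2$. This gives the limit of $B_T$, and $dP^T/dP\to d\hat P/dP$ in $L^2$.

Let $Z^T=\mathcal E(\int (q^T)'dW)$ and $\hat Z=\mathcal E(\int\hat q'dW)$ be the two density processes. By Doob's inequality and the Itô isometry, $Z^T\to\hat Z$ uniformly in probability and $Z^Tq^T\to\hat Z\hat q$ in $L^2(dt\otimes dP)$. The densities are bounded above and below, so $q^T\to\hat q$ in $L^2(dt\otimes dP)$. The two shortfall rates differ by at most $2|K||\sigma||q^T-\hat q|$, and $\|\hat A_t(H)\|_2$ is bounded uniformly in $H$. This proves (4.3). $\Box$

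The measure $P^T$ gives a dual upper bound, and the strategies of Lemma 3.3 almost attain it.

**Proposition 4.2.** *Assume (H1)–(H3), and fix $x>0$ and $t\ge1$. As $T\to\infty$, uniformly in $H\in\mathcal A(x)$ and $\eta\ge0$,*
$$J_T(X^{x,H}_T+\eta)\le\bar V_T+B_T\big(x+\eta-\hat E[\hat A_t(H)]+o(1)\big).\tag{4.4}$$
*Let $H^{t,T}$ follow a $\hat P$-minimizer $H^*\in\mathcal A(x)$ on $[0,t]$ and the safe strategy of $(P^T,\bar H^T)$ afterwards. For each $\eta>0$,*
$$J_T\big(X^{x,H^{t,T}}_T+\eta\big)\ge\bar V_T+B_T\big(x+\eta-\hat\Phi(x)-\varepsilon(t)+o(1)\big).\tag{4.5}$$
*Consequently,*
$$V_T(x)=\bar V_T+B_T\big(x-\hat\Phi(x)+o(1)\big).\tag{4.6}$$

**Proof.** Let $\xi=X_T^{x,H}+\eta$ and $\Delta=\xi-\bar G_T$. By (3.1),
$$E_{P^T}[\Delta]=x+\eta-E_{P^T}[A^{P^T}_T(H)].$$
Concavity gives $J_T(\xi)\le E[U_T(\xi)]\le\bar V_T+B_TE_{P^T}[\Delta]$. The shortfall is nondecreasing in time, so (4.3) gives (4.4).

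Now take $H=H^{t,T}$. By Lemma 3.3 this family is regular and $\|\Delta\|_2$ is bounded in $T$. The Lipschitz bound on $U_T'$ gives
$$E[U_T(\xi)]\ge\bar V_T+B_TE_{P^T}[\Delta]-C\,U'(T)\,E[\Delta^2]/T .$$
By Lemma 3.3 and (4.3), $E_{P^T}[A_T^{P^T}(H)]\le\hat\Phi(x)+\varepsilon(t)+o(1)$. Lemma 4.1 now gives (4.5).

The upper bound in (4.6) follows from (4.4) and (3.4). For the lower bound, apply (4.5) with capital $x-\eta$, noting that $\mathcal A(x-\eta)\subset\mathcal A(x)$. Then let $t\to\infty$ and $\eta\to0$, using the continuity of $\hat\Phi$. $\Box$

**Theorem 4.1.** *Assume the market conditions (H1) and (H2) and the investor condition (H3). Let $x>0$, and let $\hat P$ be given by (2.2).*

*(i) If $H^T\in\mathcal A(x)$ and $\ell_T(H^T)\to0$, every weak cluster point of $H^T$ as $T\to\infty$ is a $\hat P$-minimizer.*

*(ii) Conversely, let $H^*\in\mathcal A(x)$ be a $\hat P$-minimizer. There are times $t_T\to\infty$ and strategies $H^T\in\mathcal A(x)$ such that $H^T=H^*$ on $[0,t_T]$ and $\ell_T(H^T)\to0$.*

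*If $\bar g$ is deterministic, then $\hat P=P$, and the set of limits is the same for all investors satisfying (H3).*

**Proof.** For $\eta>\ell_T(H)$, the left side of (4.4) is at least $V_T(x)$. Comparing with (4.6) gives, for every $t$ and uniformly in $H\in\mathcal A(x)$,
$$\hat E[\hat A_t(H)]\le\hat\Phi(x)+\ell_T(H)+o(1).\tag{4.7}$$
The left side is weakly continuous and $\mathcal A(x)$ is weakly closed. A cluster point $H$ in (i) is therefore admissible and satisfies $\hat E[\hat A_t(H)]\le\hat\Phi(x)$ for all $t$.

By (4.5) and (4.6), $\limsup_T\ell_T(H^{t,T})\le\varepsilon(t)$. Letting $t=t_T$ tend to infinity slowly enough proves (ii). $\Box$

## 5. Horizon-Free Strategies and Examples

The strategies in Theorem 4.1(ii) depend on the investor and on the horizon after time $t_T$. We now remove this dependence.

Let $H\in\mathcal A(x)$ be regular, with $\hat E[\hat A_\infty(H)]<\infty$. For $\eta>0$ put
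$$\xi_T=X_T^{x,H}+\eta,\qquad\Psi_T=\frac{U_T'(\xi_T)}{B_T\,d\hat P/dP},\qquad N_T=\int_0^T(H-\bar H^T)'\sigma\,d\hat W.$$
By (4.1) and Proposition 4.1, $\Psi_T$ lies between two positive constants and tends to $1$ in probability.

**Lemma 5.1.** *Assume (H1)–(H3), and let $H$ be as above. Suppose that for every $\eta>0$,*
$$\liminf_{T\to\infty}\hat E\big[\Psi_T\big(\hat A_T(\bar H^T)+N_T\big)\big]\ge0.\tag{5.1}$$
*Then $\ell_T(H)\to\hat E[\hat A_\infty(H)]-\hat\Phi(x)$.*

**Proof.** Concavity at $\xi_T$ and (3.1) give
$$E[U_T(\xi_T)]-\bar V_T\ge B_T\,\hat E\big[\Psi_T\big(x+\eta-\hat A_T(H)+\hat A_T(\bar H^T)+N_T\big)\big].$$
By dominated convergence and (5.1), the right side is at least $B_T(x+\eta-\hat E[\hat A_\infty(H)]+o(1))$. Lemma 4.1 and (4.6) give the upper bound on the loss, and (4.7) gives the lower bound. $\Box$

Our first sufficient condition says that moving away from the best position costs expected return at a quadratic rate.

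**(H4)** For some $P$-maximal $\bar h$ and some constant $C_0$, $|\sigma_t'(h-\bar h_t)|^2\le C_0(g_t-h'b_t)$ for all $h\in K$, $dt\otimes dP$-a.e.

It holds for a centered ball when $|\sigma_t|^2\le C|b_t|$, since for the unit ball $g_t-h'b_t\ge\frac12|b_t||h-\bar h_t|^2$. It holds for a rectangle when each row of $\sigma$ satisfies $|\sigma^i_t|^2\le C|b^i_t|$, since then $g_t-h'b_t=\sum_i|b_t^i||h^i-\bar h^i_t|$. It places no restriction on the memory of the coefficients.

**Theorem 5.1.** *Assume (H1)–(H3) and the curvature condition (H4). A strategy $H\in\mathcal A(x)$ satisfies $\ell_T(H)\to0$ if and only if it is a $\hat P$-minimizer. In particular, if $\bar g$ is deterministic, every $P$-minimizer has vanishing loss for all investors satisfying (H3).*

**Proof.** Necessity is Theorem 4.1(i). For sufficiency, (H4) gives, for $h\in K$,
$$\hat g-h'\hat b\ge(\bar h-h)'(b+\sigma\hat q)\ge\frac{|\sigma'(h-\bar h)|^2}{2C_0}-\frac{C_0}2|\hat q|^2 .$$
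Apply this to $H$ and to $\bar H^T$, and put $\alpha_T=\hat E[\hat A_T(\bar H^T)]$. With Lemma 3.1(i) we get $\hat E[N_T^2]\le C(1+\alpha_T)$. Since $\hat E[N_T]=0$, the expectation in (5.1) is at least
$$C^{-1}\alpha_T-C\|\Psi_T-1\|_2\sqrt{1+\alpha_T}.$$
As $\|\Psi_T-1\|_2\to0$, this has nonnegative lower limit, and Lemma 5.1 applies. $\Box$

The second condition concerns the memory of the market and allows any shape of $K$. It contains a martingale approximation in the sense of Gordin [7].

**(H5)** The limit $\bar g$ is deterministic and $\|\Gamma_T-\bar gT\|_4=O(\sqrt T)$. There is a progressively measurable $\zeta$, with $E\int_0^T|\zeta|^2dt<\infty$ for all $T$, such that $\|\Gamma_T-\bar gT-\int_0^T\zeta'dW\|_2=o(\sqrt T)$. The law of $b_t$ converges in total variation to a law $\mu$.

Let $F(b)$ be the set of maximizers of $h\mapsto h'b$ on $K$. Under (H5) we select $\bar h_t\in F(b_t)$ measurably so as to minimize $|\sigma_t'h+\zeta_t|$, and we put $v_t=\sigma_t'\bar h_t+\zeta_t$. Then $E\int_0^T|v|^2dt=O(T)$.

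**Lemma 5.2.** *Assume (H1)–(H3), with $\bar g$ deterministic and $\|\Gamma_T-\bar gT\|_4=O(\sqrt T)$. Let $\xi_T$ be as in Lemma 4.1 and put $D_T=\xi_T-\bar gT$. Then*
$$\Big\|\frac{U_T'(\xi_T)}{U'(\bar gT)}-1+\frac{R\,D_T}{\bar gT}\Big\|_2=o(T^{-1/2}).\tag{5.2}$$
*If also $E[D_T]=o(\sqrt T)$, then*
$$U^{-1}(J_T(\xi_T))=E[\xi_T]-\frac{R}{2\bar gT}E[D_T^2]+o(1).\tag{5.3}$$

**Proof.** The point $\bar g$ is interior to $I$. By (4.1), uniformly in $z\in\mathbb R$,
$$\Big|\frac{U_T'(\bar gT+z)}{U'(\bar gT)}-1+\frac{Rz}{\bar gT}\Big|\le o(1)\frac{|z|}T+C\frac{z^2}{T^2}.$$
Since $\|D_T\|_4=O(\sqrt T)$, this gives (5.2). Integrate the inequality in $z$ and use Lemma 4.1. With $e_T=E[D_T]-RE[D_T^2]/(2\bar gT)$, we obtain
$$J_T(\xi_T)=U(\bar gT)+U'(\bar gT)(e_T+o(1)).$$
As $e_T=o(\sqrt T)$, the same integrated inequality gives, for each fixed $u$,
$$U(\bar gT+e_T+u)=U(\bar gT)+U'(\bar gT)(e_T+u+o(1)).$$
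Monotonicity of $U$ yields (5.3). $\Box$

**Theorem 5.2.** *Assume (H1), (H2) and the short-memory condition (H5), and let $x>0$.*

*(i) For every $\varepsilon>0$ there is one strategy $H^\varepsilon\in\mathcal A(x)$ such that $\lim_T\ell_T(H^\varepsilon)\le\varepsilon$ for all investors satisfying (H3).*

*(ii) Suppose that $F(b)$ is a single point for $\mu$-almost every $b$. For each such investor, $H\in\mathcal A(x)$ satisfies $\ell_T(H)\to0$ if and only if it is a $P$-minimizer.*

*(iii) For each such investor,*
$$U^{-1}(V_T(x))=x+E[\Gamma_T]-\Phi(x)-\frac{R}{2\bar gT}E\int_0^T|v_t|^2dt+o(1).\tag{5.4}$$

**Proof.** Here $\hat P=P$.

*First step: a small shortfall keeps a strategy close to $F(b_t)$.* Let $(H^T)$ be a family in $\mathcal H$ with $E[A_T(H^T)]=o(T)$. For $a>0$ put
$$d_a(b)=\max\Big\{\mathrm{dist}(h,F(b)):\ h\in K,\ h'b\ge\max_{z\in K}z'b-a\Big\}.$$
This function is bounded, and it tends to zero pointwise as $a\downarrow0$ by compactness. We have
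$$\mathrm{dist}(H^T_t,F(b_t))\le d_a(b_t)+\frac{2|K|}a\big(g_t-(H^T_t)'b_t\big).$$
The time average of the expected distance thus has upper limit at most $\int d_a\,d\mu$ for every $a$, so it tends to zero. The distance is bounded and $\sup_t\|\sigma_t\|_4<\infty$. Hence
$$E\int_0^T|\sigma_t|^2\,\mathrm{dist}(H^T_t,F(b_t))^2dt=o(T).\tag{5.5}$$

*Second step: verification of (5.1).* Let $H\in\mathcal A(x)$ be regular, with $E[A_\infty(H)]<\infty$ and
$$\|A_T(H)\|_2=o(\sqrt T),\qquad E\int_0^T|\sigma'(H-\bar h)|^2dt=o(T).\tag{5.6}$$
By (3.1) and (H5),
$$\Big\|D_T-\int_0^Tv'dW\Big\|_2=o(\sqrt T).\tag{5.7}$$
We have $E[N_T]=0$, $\|N_T\|_2=O(\sqrt T)$ and $B_T/U'(\bar gT)\to1$. So (5.2), (5.6) and (5.7) give
$$E[\Psi_TN_T]=\frac R{\bar gT}E\int_0^Tv_t'\sigma_t'(\bar H^T_t-\bar h_t)\,dt+o(1).$$
The choice of $\bar h$ implies $v_t'\sigma_t'(h-\bar h_t)\ge0$ for all $h\in F(b_t)$. The integrand is therefore at least $-|v_t||\sigma_t|\,\mathrm{dist}(\bar H_t^T,F(b_t))$.

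By regularity, $E[A_T(\bar H^T)]=E[\Gamma_T-\bar G_T]=O(\sqrt T)$. Thus (5.5) applies to $(\bar H^T)$, and the Cauchy–Schwarz inequality gives $\liminf_T E[\Psi_TN_T]\ge0$. The other term in (5.1) is nonnegative. Lemma 5.1 shows that $\ell_T(H)\to E[A_\infty(H)]-\Phi(x)$.

*Third step: conclusion.* For (i), let $H^\varepsilon$ be the strategy of Lemma 3.3 built from a $P$-minimizer and $(P,\bar h)$, with $\varepsilon(t)\le\varepsilon$. It does not depend on the investor. It is regular, satisfies (5.6), and has $E[A_\infty(H^\varepsilon)]\le\Phi(x)+\varepsilon$.

In case (ii), the probability that $F(b_t)\ne\{\bar h_t\}$ tends to zero. By (5.5) and Theorem 3.1, every minimizer satisfies (5.6), so its loss tends to zero. The converse is Theorem 4.1(i).

For (iii), let $0<\varepsilon<x$, and let $H_1,H_2$ be the strategies of (i) for the capitals $x-\varepsilon$ and $x$. For large $T$,
$$J_T(X_T^{x-\varepsilon,H_1}+\varepsilon)\le V_T(x)\le J_T(X_T^{x,H_2}+2\varepsilon).$$
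Apply (5.3) and (5.7) to both sides, and let $\varepsilon\to0$. $\Box$

**Example 5.1 (Factor models).** Let $\sigma$ and $\theta$ be Borel functions of a diffusion $Y$ driven by $W$, with invariant law $\pi$. Suppose that for some function $w\ge1$ we have $\rho_t\le Cw(Y_t)$, $\sup_t\|w(Y_t)\|_p<\infty$ for all $p$, and
$$\big|E[f(Y_{t+s})\mid\mathcal F_t]-\pi(f)\big|\le Ce^{-s/C}w(Y_t)\quad\text{whenever }|f|\le w .$$
This covers nondegenerate mean-reverting Ornstein–Uhlenbeck factors with coefficients of polynomial growth. Risk premia may change sign, and the factors need not be traded. Suppose also that $\bar g=\pi(g)>0$.

For $f=g$ or $f=\rho$, the process $u_t=\int_0^\infty\big(E[f(Y_{t+s})\mid\mathcal F_t]-\pi(f)\big)ds$ is bounded in every $L^p$. The process $\int_0^t(f(Y_s)-\pi(f))ds+u_t$ is a martingale whose unit increments are bounded in every $L^p$. Burkholder's inequality gives $\|\int_t^{t+s}(f(Y_r)-\pi(f))dr\|_p\le C\sqrt s$ for $s\ge1$. Markov's inequality and martingale representation now give (H1), (H2) and (H5). Theorem 5.2 therefore applies to every $K$ with $\bar g>0$.

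**Example 5.2 (Rectangular constraints).** We return to the second example of [16]. Take one asset with constants $b,\sigma>0$ and $K=[-k_-,k]$, where $0\le k_-<\infty$ and $0<k<\infty$. Put $\bar x=k\sigma^2/b$ and
$$\phi(x)=\begin{cases}2\bar x\log(\bar x/x)+x-\bar x/2,&x\le\bar x,\\[2pt] \tfrac12\bar x\,e^{-2(x-\bar x)/\bar x},&x\ge\bar x.\end{cases}$$
This function is $C^2$ and solves
$$\min_{h\in K}\Big\{b(k-h)+bh\,\phi'(x)+\tfrac12\sigma^2h^2\phi''(x)\Big\}=0,$$
with the minimum attained at $h^*(x)=\min(bx/\sigma^2,k)$.

Under this feedback, $A+\phi(X)$ is a nonnegative local martingale, so $E[A_\infty]\le\phi(x)$. Now take any admissible strategy with $E[A_\infty]<\infty$, and let $\eta>0$. Then $A+\phi(X+\eta)$ is a submartingale and $X_t\to\infty$ in probability, so $E[A_\infty]\ge\phi(x+\eta)$.

Hence $\Phi=\phi$, and $h^*$ is a minimizer. It is the Kelly position cut off at the limit; compare the minimal expected time problems of Heath, Orey, Pestien and Sudderth [11]. Its loss tends to zero, and
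$$U^{-1}(V_T(x))=x+bkT-\phi(x)-R\bar x/2+o(1).$$
For the logarithmic investor of [16], $R=1+1/\beta$ if $\delta=0$, and $R=1$ for every $\delta>0$.

**Example 5.3 (Learning: the change of probability matters).** Let $n=d=2$, let $\sigma$ be the identity, and let $K$ be the unit disc. The drift is unknown and equals $e_1$ or $2e_2$, each with probability $1/2$. After filtering,
$$b_t=p_te_1+2(1-p_t)e_2,\qquad dp_t=p_t(1-p_t)(e_1-2e_2)'dW_t,\qquad p_0=\tfrac12 .$$
Here $g_t=|b_t|\ge2/\sqrt5$ and $p_t\to p_\infty\in\{0,1\}$. So (H1), (H2) and (H4) hold, with $\bar g=2-p_\infty$.

The density process of $\hat P$ is proportional to $p_t+2^{-R}(1-p_t)$. By Girsanov's theorem, $\hat b_t$ is obtained from $b_t$ by replacing $p_t$ with $p_t/(p_t+2^{-R}(1-p_t))$. By Theorem 5.1, the investor can act as a risk-neutral one whose odds on the better drift are divided by $2^R$.

The maximal positions $\hat h_t=\hat b_t/|\hat b_t|$ differ for different values of $R$. If $\ell_T(H^T)\to0$, then (4.7) gives
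$$\limsup_T E\int_0^1|H^T_t-\hat h_t|^2dt\le C\hat\Phi(x),$$
and the right side tends to zero as $x\to\infty$. For two investors with different $R$ and large $x$, no family of strategies has vanishing loss for both.

**Example 5.4 (Near ties: an additional condition is needed).** Let $n=d=2$, let $\sigma$ be the identity, and take $K=[0,1]^2$ and $b_t=(1,1/(1+t))'$. Then (H1) and (H2) hold with $\bar g=1$, and the best position is always unique. We claim that if $R\ge3$, no $H\in\mathcal A(x)$ has $\ell_T(H)\to0$.

Such an $H$ would be a minimizer, by Theorem 4.1. Kronecker's lemma then gives $E\int_0^T|H_t-(1,1)'|^2dt=o(T)$. By Theorem 3.1 and (5.3),
$$U^{-1}(J_T(X^{x,H}_T+\eta))=x+\eta+\Gamma_T-\Phi(x)-R+o(1).$$
Consider instead the following strategy. Keep $\varepsilon$ in cash and follow a minimizer for $x-\varepsilon$ until $T/2$. Then hold $(1,0)'$, stopping in the negligible event that total wealth falls to $\varepsilon$. Its expected shortfall at $T$ is $\Phi(x-\varepsilon)+\log2+o(1)$, and $E[D_T^2]=3T/2+o(T)$. Applying (5.3) again and letting $\varepsilon\to0$, we get $\liminf_T\ell_T(H)\ge R/4-\log2>0$.

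## 6. Appendix

### 6.1. Proof of Lemma 3.1

The density process of $Q$ is a martingale with values in $[1/k,k]$. The Burkholder–Davis–Gundy inequality therefore bounds all moments of $\Lambda=\int_0^\infty|q_s|^2ds$. We have $\rho^Q\le2\rho+2|q|^2$ and
$$\int_t^{t+s}|g^Q_u-g_u|du\le|K|\Big(\Lambda\int_t^{t+s}|\sigma_u|^2du\Big)^{1/2}.$$
These bounds, (H1) and the same martingale inequality give (i).

For integers $j\ge0$ and $m\ge1$, consider the three inequalities
$$\int_j^{j+m}g^Q_udu\ge cm,\qquad\int_j^{j+m}\rho^Q_udu\le\frac mc,$$
$$\sup_{s\le m}\Big(\Big|\int_j^{j+s}\bar h'\sigma\,dW^Q\Big|+\Big|\int_j^{j+s}(\theta^Q)'dW^Q\Big|\Big)\le\frac{cm}8 .$$
The first two hold outside the event in (H1), provided that $\Lambda/m$ is below a small constant. The supremum in the third is $O(\sqrt m)$ in every $L^p$. So the probability that one of them fails is negligible in $m$, uniformly in $j$.

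Let $n_j\ge1$ be the least integer such that all three hold for every $m\ge n_j$. Then $\sup_j\|n_j\|_p<\infty$ for every $p$.

Let $t\in[j,j+1]$ and $s\ge0$. Taking $m=n_j+\lceil s\rceil+1$ gives the two upper bounds of (ii), with $Cn_j$ in place of $\nu_T$. If $\lfloor s\rfloor\ge n_j$, then
$$\int_t^{t+s}g^Q_udu\ge c\lfloor s\rfloor-\int_j^{j+1}g^Q_udu\ge cs-Cn_j.$$
Otherwise this lower bound is trivial. We take $\nu_T=C\max_{j\le T}n_j$. For $p\ge8$ we have $\|\nu_T\|_p\le C(T+1)^{1/p}\le CT^{1/8}$. $\Box$

### 6.2. Proof of Theorem 3.1

We work under $Q$, drop the superscript, and write $X=X^{x,H^*}$ and $A=A(H^*)$. Let $L=T^{1/4}$ be large, and put $\tau=\inf\{t:X_t\le e^{-L}\}$ and $B=\{\tau\le T\}$.

*First step: recovering from a very low wealth is costly.* Let $Z=\mathcal E(-\int\theta'dW)$. The process $ZX$ is a nonnegative local martingale. By the maximal inequality, the event
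$$B'=B\cap\{Z_tX_t\le2Z_\tau X_\tau\text{ for all }t\ge\tau\}$$
has probability at least $Q(B)/2$. By Lemma 3.1(ii), $Z_\tau/Z_{\tau+s}\le e^{C_1(s+\nu_T)}$ on $B$, for some constant $C_1$.

Put $s_1=L/(3C_1)$, and let $0<\gamma\le\min(1,c/2)/(3C_1)$. On $B'\cap\{\nu_T\le\gamma L\}$ we have $X\le2e^{-L/3}<1$ on $[\tau,\tau+s_1]$, and $\Gamma_{\tau+s_1}-\Gamma_\tau\ge cs_1/2$.

Let $\tau'$ be the minimum of $\tau+s_1$ and the first time after $\tau$ at which $X=1$. Optional stopping in (3.1) gives
$$E[(A_\infty-A_\tau)\mathbf 1_B]\ge E[(\Gamma_{\tau'}-\Gamma_\tau-1)\mathbf 1_B]\ge c_1L\,Q(B)-r_T,\tag{6.1}$$
where $c_1=c/(24C_1)$. The remainder $r_T$ is negligible because $\{\nu_T>\gamma L\}$ is.

*Second step: $B$ is negligible.* Start with the capital $x+e^{-\gamma L}$ and follow $H^*$. On $B$, switch to a safe strategy at time $\tau$. By Lemma 3.2, the shortfall after the switch is at most $C(\nu_T+\gamma L)$, with $C$ independent of $\gamma$. Together with (6.1), this gives
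$$\Phi(x+e^{-\gamma L})\le\Phi(x)-(c_1-2C\gamma)L\,Q(B)+r'_T,$$
where $r'_T$ is negligible. Choose $\gamma$ so small that $2C\gamma\le c_1/2$. Since $\Phi$ is finite and convex, $\Phi(x)-\Phi(x+e^{-\gamma L})=O(e^{-\gamma L})$. Hence $Q(B)$ is negligible.

*Third step: moments.* For $l\ge T^{1/4}$, the second step at horizon $l^4$ shows that $Q(X_T\le e^{-l})$ is negligible in $l$, uniformly in $T$. This gives the bound on $\log^+(1/X_T)$.

For the shortfall we use the Garsia–Neveu inequality [5, Chapter VI]. It concerns a continuous adapted nondecreasing process $\tilde A$ with $\tilde A_0=0$ and a random variable $\chi\ge0$. If $E[\tilde A_\infty-\tilde A_S\mid\mathcal F_S]\le E[\chi\mid\mathcal F_S]$ for all stopping times $S$, then $\|\tilde A_\infty\|_p\le p\|\chi\|_p$.

Switching to a safe strategy at $S$, on an $\mathcal F_S$-measurable subset of $\{S<\tau\wedge T\}$, cannot improve on $H^*$. Since $X_S\ge e^{-L}$ there, Lemma 3.2 gives
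$$E[A_\infty-A_S\mid\mathcal F_S]\le E[C(\nu_T+L)\mid\mathcal F_S]\quad\text{on }\{S<\tau\wedge T\}.$$
Taking $\tilde A=A_{\cdot\wedge\tau\wedge T}$, we get $\|A_{\tau\wedge T}\|_p=O(L)$. Finally $\|A_T\mathbf 1_B\|_p\le\|A_T\|_{2p}Q(B)^{1/(2p)}$, which is negligible because $\|A_T\|_{2p}=O(T)$. $\Box$

### 6.3. Proof of Lemma 4.1

Write $\xi_t=X_t^{x,H^T}+\eta$ for $t\le T$. By regularity and (H1), $\xi_t/t\in I$ outside an event that is negligible in $t$, uniformly in $T$. Moreover $\xi_t\ge\eta$. So all positive and negative moments of $\xi_t/t$ are bounded for $1\le t\le T$.

We have $|U(\xi_T)|+|U_T(\xi_T)|\le C(T+\xi_T)$, and the two utilities agree on $TI$. Hence $E[U_T(\xi_T)]-E[U(\xi_T)]$ is negligible. This proves the lemma for $\beta=\infty$.

Let $\beta<\infty$, so that $\delta>0$ by Remark 2.1 and $U'(\infty)=0$. For integers $0\le j\le T$ put $t_j=(T-j-1)^+$ and
$$M_j=E[U(\xi_T)\mid\mathcal F_{T-j}]-E[U(\xi_T)\mid\mathcal F_{t_j}],\qquad w_j=\beta(1-e^{-\delta})e^{\delta j}.$$
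Then $\sum_jM_j=U(\xi_T)-E[U(\xi_T)]$. For any integrable $\mathcal F_{t_j}$-measurable $Y_j$, the inequalities of Jensen and Cauchy–Schwarz give
$$\|M_j\|_4\le2\|U(\xi_T)-Y_j\|_4,\qquad E\big[e^{2|M_j|/w_j}\big]\le E\big[e^{4|U(\xi_T)-Y_j|/w_j}\big].\tag{6.2}$$

The exponential moment is bounded uniformly in $j$ and $T$. In case (b), take $Y_j=U(T)$ and use $|U(\xi_T)-U(T)|\le C|\log(\xi_T/T)|$. In case (c), take $Y_j=U(\xi_{t_j})$. The function $U$ is Lipschitz on $[\eta,\infty)$ and $\xi$ has bounded coefficients, so the moment is at most $2\exp(C(j+1)/w_j)\le C$.

For the fourth moment, take $Y_j=U(\xi_{t_j})$ in both cases, and use
$$|U(\xi_T)-U(\xi_{t_j})|\le\big(U'(\xi_T)+U'(\xi_{t_j})\big)|\xi_T-\xi_{t_j}|.$$
By (H1), $\|\xi_T-\xi_{t_j}\|_8\le C(j+1)$. By (4.2), $\|U'(\xi_t)\|_8\le CU'(T)$ for $T/2-1\le t\le T$ and large $T$. Hence $\|M_j\|_4\le C(j+1)U'(T)$ for $j\le T/2$, and $\|M_j\|_4\le CT$ for all $j$.

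Since $\mathrm{Ent}_t(Q)$ is nondecreasing in $t$, the penalty in (2.1) is at least $\sum_jw_j\mathrm{Ent}_{T-j}(Q)$. The variable $M_j$ is centered and $\mathcal F_{T-j}$-measurable. The entropy inequality and the bound $e^{z}\le1+z+\frac12z^2e^{|z|}$ give
$$E_Q[M_j]+w_j\mathrm{Ent}_{T-j}(Q)\ge-w_j\log E\big[e^{-M_j/w_j}\big]\ge-\frac{E[M_j^2e^{|M_j|/w_j}]}{2w_j}\ge-\frac{C\|M_j\|_4^2}{w_j}.$$
Summing over $j$ and taking the infimum over $Q$, we obtain
$$0\le E[U(\xi_T)]-J_T(\xi_T)\le C\,U'(T)^2+CT^2e^{-\delta T/2}=o(U'(T)).\qquad\Box$$

## References

[1] E. Anderson, L. P. Hansen, T. Sargent. A quartet of semigroups for model specification, robustness, prices of risk, and model detection. *J. Eur. Econ. Assoc.* 1 (2003), 68–123.

[2] G. Bordigoni, A. Matoussi, M. Schweizer. A stochastic control approach to a robust utility maximization problem. In *Stochastic Analysis and Applications*, Abel Symposia 2, Springer (2007), 125–151.

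[3] D. Cuoco. Optimal consumption and equilibrium prices with portfolio constraints and stochastic income. *J. Econom. Theory* 72 (1997), 33–73.

[4] J. Cvitanić, I. Karatzas. Convex duality in constrained portfolio optimization. *Ann. Appl. Probab.* 2 (1992), 767–818.

[5] C. Dellacherie, P.-A. Meyer. *Probabilities and Potential B*. North-Holland (1982).

[6] P. Dybvig, L. C. G. Rogers, K. Back. Portfolio turnpikes. *Rev. Financ. Stud.* 12 (1999), 165–195.

[7] M. I. Gordin. The central limit theorem for stationary processes. *Soviet Math. Dokl.* 10 (1969), 1174–1176.

[8] S. Grossman, J.-L. Vila. Optimal dynamic trading with leverage constraints. *J. Financ. Quant. Anal.* 27 (1992), 151–168.

[9] P. Guasoni, C. Kardaras, S. Robertson, H. Xing. Abstract, classic, and explicit turnpikes. *Finance Stoch.* 18 (2014), 75–114.

[10] P. Guasoni, J. Muhle-Karbe, H. Xing. Robust portfolios and weak incentives in long-run investments. *Math. Finance* 27 (2017), 3–37.

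[11] D. Heath, S. Orey, V. Pestien, W. Sudderth. Minimizing or maximizing the expected time to reach zero. *SIAM J. Control Optim.* 25 (1987), 195–205.

[12] G. Huberman, S. Ross. Portfolio turnpike theorems, risk aversion, and regularly varying utility functions. *Econometrica* 51 (1983), 1345–1361.

[13] J. L. Kelly. A new interpretation of information rate. *Bell System Tech. J.* 35 (1956), 917–926.

[14] K. Larsen, G. Žitković. On utility maximization under convex portfolio constraints. *Ann. Appl. Probab.* 23 (2013), 665–692.

[15] P. Mandl. On the variance in controlled Markov chains. *Kybernetika* 7 (1971), 1–12.

[16] A. Matoussi, H. Mezghani, M. Mnif. Robust utility maximization under convex portfolio constraints. arXiv:1307.0872.

[17] R. C. Merton. Optimum consumption and portfolio rules in a continuous-time model. *J. Econom. Theory* 3 (1971), 373–413.

[18] R. C. Merton, P. A. Samuelson. Fallacy of the log-normal approximation to optimal portfolio decision-making over many periods. *J. Financ. Econ.* 1 (1974), 67–94.

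[19] J. Mossin. Optimal multiperiod portfolio policies. *J. Business* 41 (1968), 215–229.

[20] F. P. Ramsey. A mathematical theory of saving. *Econ. J.* 38 (1928), 543–559.

[21] S. Robertson, H. Xing. Long term optimal investment in matrix valued factor models. arXiv:1408.7010.

[22] A. F. Veinott. On finding optimal policies in discrete dynamic programming with no discounting. *Ann. Math. Statist.* 37 (1966), 1284–1294.
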